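\documentclass[11pt,a4paper]{article}
\usepackage[margin=24mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\CX}{\mathcal X}\newcommand{\QQ}{\mathcal Q}
\newcommand{\TT}{\mathcal T}\newcommand{\JJ}{\mathcal J}
\newcommand{\Two}{\mathsf{Two}}\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\pp}{\mathsf p}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\title{Exactness of moment--SOS hierarchies with correlative sparsity\\ at polynomial order: a smoothed analysis and its limit}
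\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether a small random perturbation makes the correlatively sparse moment--SOS hierarchy exact at an order polynomial in the size of the problem. We consider problems of fixed degree on subsets of the hypercube, with cliques satisfying running intersection. The answer is positive under a quantitative constraint qualification with constant $\kappa$. After a random linear perturbation of the objective of size $\sigma$, a problem of size $N$ is solved exactly at an order polynomial in $N\kappa/(\sigma\delta)$, with probability at least $1-\delta$. For bounded clique size, this is an exact semidefinite relaxation of polynomial size. Without a qualification the answer is negative, even if the right-hand sides of the constraints defining the subset are perturbed as well. We construct concave quadratic programs with linear constraints and cliques of size five on which, under inverse-polynomial noise, any prescribed polynomial order fails with probability tending to one. The failure persists for the dense preordering. Nevertheless, every feasible problem admits some small perturbation of the same form that is solved exactly at polynomial order.
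\end{abstract}

\section{Introduction}
Let $I_1,\ldots,I_m$ be subsets covering $[n]=\{1,\ldots,n\}$, called cliques. We study the problem
\begin{equation}\tag{POP}\label{POP}
f_{\min}=\min_{x\in\CX}f(x),\qquad f(x)=\sum_{a=1}^m f_a(x_{I_a}),
\end{equation}
where
\[
\CX=\{x\in[0,1]^n: g_j(x)\ge0\ (j\in[m_g]),\ h_\ell(x)=0\ (\ell\in[m_h])\}
\]
and the variables of each constraint lie in one clique. The moment--SOS hierarchy with correlative sparsity~\cite{waki,lasserre} bounds $f_{\min}$ from below by semidefinite programs. At order $r$ their blocks have size at most $\binom{w+r}{w}$, where $w=\max_a|I_a|$. Tran and Toh~\cite{TT} proved that, under running intersection, the gap of the sparse preordering is $O(r^{-2})$ on the hypercube and decays at a rate given by a \L{}ojasiewicz exponent on general sets.

In computations the gap is often zero~\cite{NQTZ}, which no convergence rate explains. For fixed $w$, an order polynomial in $n$ still gives a semidefinite program of polynomial size. The dense hierarchy has no such property. It is therefore natural to ask when the sparse hierarchy is \emph{exact at polynomial order}.

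One should not expect this for every instance, because subset sum is a quadratic problem on a box with $w=3$. Following the smoothed analysis of Spielman and Teng~\cite{ST}, we consider instead
\begin{equation}\label{pert}
\mathrm{POP}(b,c):\quad \min\ f_c(x):=f(x)+c^Tx\quad\text{s.t.}\quad x\in[0,1]^n,\ \ g_j+b_j\ge0,\ \ h_\ell+b_{m_g+\ell}=0,
\end{equation}
where the entries of $b$ and $c$ lie in $[-\sigma,\sigma]$. Perturbations of this form make the classical optimality conditions hold generically~\cite{SR}, and those conditions give finite convergence of the dense hierarchy~\cite{nie}. We prove that the sparse order is polynomial with high probability under a constraint qualification, and that it need not be polynomial without one.

\subsection{Related work}
Asymptotic convergence of the sparse hierarchy is due to Lasserre~\cite{lasserre}; see also Grimm et al.~\cite{GNS}. Rates were obtained by Korda et al.~\cite{KMR} and by Tran and Toh~\cite{TT}. Blomenhofer et al.~\cite{Blom} announced optimal worst-case rates for the dense hierarchy. These results bound a gap which may be positive at every order.

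Nie~\cite{nie} proved generic finite convergence of the dense hierarchy. Bounds on its exact order are studied in~\cite{exactorder}, and its average-case and smoothed error on the sphere in~\cite{sphere}. For the sparse hierarchy, Nie et al.~\cite{NQTZ} characterize exactness by a splitting of the objective into local certificates and give sufficient conditions. Fantuzzi and Fuentes~\cite{FF} give rank conditions that detect exactness. We construct the splitting with degree bounds that are polynomial in the number of variables. The linear programs of Bienstock and Mu\~noz~\cite{BM} also have polynomial size at bounded treewidth, but they are approximate and grow polynomially in the inverse accuracy.

Random perturbations make linear programs~\cite{DST} and binary linear programs~\cite{BV} polynomially well conditioned with high probability. One might expect the same of nonconvex continuous problems. Our lower bound shows that the perturbations~\eqref{pert} do not achieve this.

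Several ingredients of our proofs have earlier sources. Approximating value functions on separators goes back to~\cite{GNS,KMR}. Integrated Hessians were used for SOS certificates by Helton and Nie~\cite{HN}, and approximate square roots by Bach and Rudi~\cite{BR}. We use Rockafellar's augmented Lagrangian~\cite{rock}, and univariate SOS multipliers composed with the constraints as in~\cite{baldi}. The lower bound uses the isolation argument of~\cite{MVV,BV} and, in the spirit of Stengle~\cite{stengle}, Markov's inequality.

\subsection{Contributions}
The size $N$ and the degree $d$ of an instance are defined in Section~\ref{sec:pre}. All statements assume running intersection and normalized coefficients.

\paragraph{Exactness under a constraint qualification.}
Suppose that the constraints satisfy a linear error bound and uniform linear independence, both with constant $\kappa$ (Definition~\ref{def:reg}). Let $c$ be uniform on $[-\sigma,\sigma]^n$. Theorem~\ref{thm:upper} shows that, with probability at least $1-\delta$, the sparse quadratic-module relaxation of $\mathrm{POP}(0,c)$ is exact at order
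\[
C_d\bigl(N\kappa/(\sigma\delta)\bigr)^{C},
\]
and that its first moments give the global minimizer. The exponent $C$ is absolute. On the hypercube no assumption beyond running intersection is needed. The main tool is Theorem~\ref{thm:glue}, a gluing theorem in which each separator error is proportional to the squared distance from the minimizer. Quadratic growth absorbs such errors completely.

\paragraph{A superpolynomial lower bound.}
Theorem~\ref{thm:lower} shows that random right-hand sides cannot replace the qualification. For every $C$ there are separable concave quadratic programs with linear inequalities, $w\le5$ and $\sigma\ge N^{-80}$, on which order $N^C$ fails with probability tending to one. This holds for the sparse and dense hierarchies, with either the quadratic module or the preordering. The feasible sets are polytopes with \L{}ojasiewicz exponent one and a polynomial error-bound constant. Thus the data that govern the rates in~\cite{TT} do not govern the order of exactness.

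\paragraph{Chosen perturbations.}
The obstruction concerns the measure of the good perturbations and not their existence. By Corollary~\ref{cor:chosen}, every feasible instance has some $(b,c)$ with entries in $[-\sigma,\sigma]$ for which an order polynomial in $N/\sigma$ is exact. Table~\ref{tab} summarizes the results.

\begin{table}[ht]\centering\small
\caption{Order of exactness at fixed degree, under running intersection.}\label{tab}
\begin{tabular}{@{}llll@{}}\toprule
Constraints&Perturbation&Order&Reference\\\midrule
Hypercube&random $c$&$\mathrm{poly}(N/(\sigma\delta))$&Corollary~\ref{cor:box}\\
$\kappa$-regular&random $c$&$\mathrm{poly}(N\kappa/(\sigma\delta))$&Theorem~\ref{thm:upper}\\
Any feasible system&chosen $(b,c)$&$\mathrm{poly}(N/\sigma)$&Corollary~\ref{cor:chosen}\\
Linear inequalities&random $(b,c)$&no polynomial bound&Theorem~\ref{thm:lower}\\\bottomrule
\end{tabular}\end{table}

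Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:glue} proves the gluing theorem, and Section~\ref{sec:upper} derives the upper bounds. Section~\ref{sec:lower} contains the lower bound, whose proof is independent of Sections~\ref{sec:glue} and~\ref{sec:upper}.

\section{Preliminaries}\label{sec:pre}
\subsection{Instances and hierarchies}
We write $|\cdot|$ for the Euclidean norm and $t_-=\max\{0,-t\}$. \emph{Running intersection} means that the cliques are the nodes of a tree in which those containing any given variable form a subtree. We root the tree and let $S_a$ be the intersection of $I_a$ with its parent. An \emph{instance of size $N$ and degree $d\ge2$} is a problem~\eqref{POP} with running intersection and $n+m+m_g+m_h=N$, in which every $f_a$, $g_j$ and $h_\ell$ has degree at most $d$ and coefficients of absolute sum at most one.

Each clique $I_a$ carries the box generators $x_i(1-x_i)/2$, $i\in I_a$, and the constraints assigned to it. Its truncated quadratic module consists of the sums of terms $\varsigma$ and $\varsigma g$ of degree at most $2r$, where $g$ is one of its inequality generators and $\varsigma$ is a sum of squares in $x_{I_a}$. We write $\QQ^{\rm sp}_{2r}(\CX)$ for the sum of these modules and $\JJ^{\rm sp}_{2r}$ for the sum of the truncated local equality ideals. The relaxation of order $r$ has value
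\[
\sup\{\lambda:f-\lambda\in\QQ^{\rm sp}_{2r}(\CX)+\JJ^{\rm sp}_{2r}\}.
\]
This equals the value of the dual problem over sparse pseudo-moment sequences~\cite[Appendix~A]{TT}. The relaxation is \emph{exact} if its value is $f_{\min}$. The dense preordering $\TT_{2r}(\CX)$ allows all square-free products of generators and multipliers in all variables. It contains the sparse and dense quadratic modules and the sparse preordering. It is closed when $\CX$ has nonempty interior~\cite[Section~4.1]{marshall}.

We use two standard facts. The first is Markov's inequality~\cite{wil}: on a convex body containing a ball of radius $\varrho$,
\begin{equation}\label{markov}
\sup|\nabla p|\le2\varrho^{-1}(\deg p)^2\sup|p|.
\end{equation}
The second concerns the products $\tau_\alpha$ of Chebyshev polynomials shifted to $[0,1]^k$. The polynomial $1-\tau_\alpha^2$ lies in the quadratic module of the box, truncated at its own degree~\cite[Appendix~A]{TT}. Also, by orthogonality, each coefficient of a polynomial $p$ in this basis is at most $2^k\sup_{[0,1]^k}|p|$ in absolute value.

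\subsection{Regularity and quadratic growth}
In the next definition and in Section~\ref{sec:upper}, the box generators are counted among the $g_j$. They are never perturbed. Put $\rho^2=\sum_j(g_j)_-^2+\sum_\ell h_\ell^2$.

\begin{definition}\label{def:reg}
The constraints are \emph{$\kappa$-regular}, where $\kappa\ge1$, if $\CX\ne\varnothing$ and the following hold.
\begin{itemize}
\item[(R1)] $\dist(x,\CX)\le\kappa\rho(x)$ for all $x\in[0,1]^n$.
\item[(R2)] For $x\in\CX$, let $A(x)$ have as rows all $\nabla h_\ell(x)$ and those $\nabla g_j(x)$ with $g_j(x)\le1/\kappa$. Then $|A(x)^T\lambda|\ge|\lambda|/\kappa$ for all $\lambda$.
\end{itemize}
\end{definition}

The hypercube is $16$-regular. By compactness, a feasible system with linearly independent active gradients at every feasible point is $\kappa$-regular for some $\kappa$. A Cartesian product of $\kappa$-regular systems is $\kappa$-regular, whatever the number of factors.

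The next lemma is a standard consequence of the maximal inequality.

\begin{lemma}\label{lem:growth}
Let $F$ be continuous on a nonempty compact $\CX\subseteq[0,1]^n$, and let $c$ be uniform on a cube of side $2\sigma$. With probability at least $1-6n^2\gamma/\sigma$, the function $F_c=F+c^Tx$ has a minimizer $x^*$ with
\begin{equation}\label{growth}
F_c(x)-F_c(x^*)\ge\gamma|x-x^*|^2\qquad(x\in\CX).
\end{equation}
\end{lemma}
\begin{proof}
Fix all entries except $c_i$. The optimal value $v(c_i)$ is concave with slopes in $[0,1]$, so the measure $-v''$ has mass at most one. By the Hardy--Littlewood inequality, outside a set of $c_i$ of length $6/\Lambda$, it gives mass at most $\Lambda t$ to every interval $[c_i-t,c_i+t]$. For such $c_i$, any minimizer $x^*$, and all real $t$,
\[
F_c(x)+tx_i\ge v(c_i+t)\ge F_c(x^*)+tx_i^*-\Lambda t^2/2 .
\]
Optimizing $t$ gives $F_c(x)-F_c(x^*)\ge(x_i-x_i^*)^2/(2\Lambda)$. Take $\Lambda=1/(2n\gamma)$, apply a union bound, and average over $i$.
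\end{proof}

\section{Gluing with relative errors}\label{sec:glue}
In this section $K\ge2$, and \emph{polynomially bounded} means at most an absolute power of $K$. The letter $M$ denotes polynomially bounded quantities.

\subsection{Approximation and local certificates}
\begin{lemma}[Relative approximation]\label{lem:approx}
Let $B\subseteq[-K,K]^k$ be a box, with $k\le K$, and let $y^*\in B$. Suppose that on $B$
\[
|V|\le K,\qquad |V(y)-V(y')|\le K|y-y'|^{1/2},\qquad |V(y)-T(y)|\le K|y-y^*|^3,
\]
where $T$ is a quadratic polynomial with coefficients bounded by $K$. Then some polynomial $p$ of polynomially bounded degree satisfies $|V(y)-p(y)|\le|y-y^*|^2/K$ on $B$.
\end{lemma}
\begin{proof}
Put $W=(V-T)/|y-y^*|^2$ and $W(y^*)=0$. Within distance $1/(4K^2)$ of $y^*$ we have $|W|\le1/(4K)$. Beyond distance $1/(8K^2)$, the function $W$ is H\"older continuous with exponent $1/2$ and a polynomially bounded constant. Hence $|W(y)-W(y')|\le1/(2K)$ whenever $|y-y'|\le1/M$.

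The Bernstein polynomial of $W$ of degree $D$ in each coordinate is $\widetilde W(y)=\E W(Y)$, where $\E|Y-y|^2\le K^3/D$. Chebyshev's inequality gives $|\widetilde W-W|\le1/K$ for a polynomially bounded $D$. Take $p=T+|y-y^*|^2\widetilde W$.
\end{proof}

\begin{lemma}[Local certificate]\label{lem:local}
Let $k\le K$ and $x^*\in[0,1]^k$. Suppose that $P$ has degree at most $K$, that $P(x^*)=0$, and that $|x-x^*|^2/K\le P\le K$ on $[-1,2]^k$. Then $P$ lies in the quadratic module of $[0,1]^k$ truncated at a polynomially bounded degree.
\end{lemma}
\begin{proof}
Write $z=x-x^*$ and
\[
A_0(x)=\int_0^1(1-t)\nabla^2P(x^*+tz)\,dt,\qquad A(x)=A_0(x)+\Lambda(|z|^2I-zz^T).
\]
Since $\nabla P(x^*)=0$, we have $P=z^TA_0z=z^TAz$, and $A_0(x^*)\succeq I/K$. By~\eqref{markov}, $\|A_0\|\le M$ on the box and $A_0\succeq I/(2K)$ for $|z|\le1/M$.

For $|z|\ge1/M$, write a unit vector as $\xi=sz/|z|+\zeta$ with $\zeta\perp z$. Then
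\[
\xi^TA\xi\ge s^2/K-2M|s||\zeta|+(\Lambda/M^2-M)|\zeta|^2\ge1/(2K)
\]
for a polynomially bounded $\Lambda$. Thus the spectrum of $A'=A-I/(4K)$ lies in $[1/(4K),\Lambda']$ throughout the box, with $\Lambda'$ polynomially bounded.

Let $s_D$ be the Taylor polynomial of $\sqrt{1-t}$ of degree $D$, so that $|s_D(t)^2-(1-t)|\le2t^D$ on $[0,1]$. Define the symmetric polynomial matrices
\[
B=\sqrt{\Lambda'}\,s_D(I-A'/\Lambda'),\qquad E=A'-B^2 .
\]
Then $\deg E\le2DK$ and $\|E\|\le2\Lambda'e^{-D/(4K\Lambda')}$ on the box. The Chebyshev coefficients of all entries of $E$ have absolute sum at most
\[
k^2(4DK+2)^k\cdot2\Lambda'e^{-D/(4K\Lambda')},
\]
which is below $1/(4K)$ for a polynomially bounded $D$. The identities
\[
z_i^2+z_j^2\pm2\tau_\alpha z_iz_j=(z_i\pm\tau_\alpha z_j)^2+(1-\tau_\alpha^2)z_j^2
\]
therefore place $z^TEz+|z|^2/(4K)$ in the truncated quadratic module. Finally, $P=|Bz|^2+z^TEz+|z|^2/(4K)$.
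\end{proof}

\subsection{The gluing theorem}
\begin{theorem}\label{thm:glue}
Let the cliques satisfy running intersection, with $n,m\le K$. Let $F=\sum_aF_a(x_{I_a})$, where $\deg F_a\le K$ and $|F_a|\le K$ on $[-1,2]^n$. Suppose that $x^*\in[0,1]^n$, that $F(x^*)=0$, and that $F\ge|x-x^*|^2/K$ on $[-1,2]^n$. Then, for a polynomially bounded $r$,
\[
F-|x-x^*|^2/(4K)\in\QQ^{\rm sp}_{2r}([0,1]^n).
\]
\end{theorem}
\begin{proof}
Use the coordinates $z=x-x^*$. Write $G=F-|z|^2/(2K)$ as $\sum_aG_a(z_{I_a})$ with $G_a(0)=0$, by assigning each $z_i^2$ to one clique. For a nonroot node $a$, let $G^a(u,y)$ be the sum of the terms in its subtree. Here $y=z_{S_a}$, and $u$ collects the other variables of that subtree. Define
\[
V_a(y)=\min_uG^a(u,y),
\]
the minimum being over the translate of the box $[-1,2]^n$. At the root put $V_a=\min G=0$. Running intersection gives
\begin{equation}\label{bellman}
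G_a+\sum_{a'\text{ child of }a}V_{a'}\ge V_a .
\end{equation}

Each $V_a$ is bounded by $M$ and is $M$-Lipschitz. We claim that it has a quadratic expansion at zero. The variables $u$ do not occur outside the subtree, so $G^a(u,0)\ge|u|^2/(2K)$ and $V_a(0)=0$. Moreover,
\[
|G^a(u,y)-G^a(u,0)-G^a(0,y)|\le M|u||y| .
\]
Every minimizing $u$ therefore satisfies $|u|\le2KM|y|$. The same two estimates hold on the whole space for the second-order Taylor polynomial of $G^a$. Its unconstrained minimum over $u$ is a quadratic polynomial $T_a(y)$ with polynomially bounded coefficients, and it is also attained with $|u|\le2KM|y|$.

For $|y|\le1/(2KM)$ both minimizers lie in the box. Evaluating each function at the minimizer of the other gives $|V_a-T_a|\le M'|y|^3$, with $M'$ polynomially bounded. After enlarging $M'$, this holds on the whole box.

Lemma~\ref{lem:approx}, applied with a larger parameter, gives polynomials $p_a$ of polynomially bounded degree with $|p_a-V_a|\le|z_{S_a}|^2/(8Km^2)$. At the root put $p_a=0$. Set
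\[
P_a=G_a+\sum_{a'\text{ child of }a}p_{a'}-p_a+\frac{|z_{I_a}|^2}{4Km}.
\]
Then $P_a(0)=0$, and~\eqref{bellman} gives $P_a\ge|z_{I_a}|^2/(8Km)$. Lemma~\ref{lem:local} certifies each $P_a$ within its clique. The polynomials $p_a$ cancel in $\sum_aP_a$. Hence $F-|z|^2/(4K)-\sum_aP_a$ is a nonnegative combination of the $z_i^2$.
\end{proof}

\section{Exactness at polynomial order}\label{sec:upper}
Fix a $\kappa$-regular instance of size $N$ and degree $d$, and let $0<\sigma,\delta\le1$. In this section \emph{polynomially bounded} means at most $C_d(N\kappa/(\sigma\delta))^C$, where $C$ is absolute and $C_d$ depends only on $d$. The letters $M,M'$ denote such quantities. By (R2), a minimizer $x^*$ of $f_c$ has unique multipliers
\[
\nabla f_c(x^*)=\sum_j\lambda_j\nabla g_j(x^*)+\sum_\ell\mu_\ell\nabla h_\ell(x^*),\qquad\lambda_j\ge0,\quad\lambda_jg_j(x^*)=0,
\]
and they are polynomially bounded.

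\subsection{Margins and the augmented Lagrangian}
\begin{lemma}\label{lem:margin}
There are $\gamma,\eta>0$ with polynomially bounded inverses such that the following holds with probability at least $1-\delta$ for $c$ uniform on $[-\sigma,\sigma]^n$. The function $f_c$ satisfies~\eqref{growth}, and $\max\{\lambda_j,g_j(x^*)\}\ge\eta$ for every $j$.
\end{lemma}
\begin{proof}
Take $\gamma=\sigma\delta/(12n^2)$, so that~\eqref{growth} fails with probability at most $\delta/2$. Fix $j$ and $\eta\le1/\kappa$. Call $c$ \emph{critical} if~\eqref{growth} holds and both $\lambda_j$ and $g_j(x^*)$ are below $\eta$. If $c,c'$ are critical with minimizers $x,x'$, adding their growth inequalities gives
\begin{equation}\label{mono}
2\gamma|x'-x|^2\le-(c'-c)^T(x'-x).
\end{equation}

Partition $[-\sigma,\sigma]^n$ into cubes of side $\varrho$, and consider a cube containing a critical $c^0$ with minimizer $x^0$. By~\eqref{mono}, the minimizers for critical points of this cube are within $\varepsilon=\sqrt n\varrho/\gamma$ of each other. Put $\nu=\nabla g_j(x^0)$, which is nonzero by (R2). Let $c$ and $c'=c+\tau\nu$ be critical points of the cube, and write $\Delta=x'-x$. Since $|g_j(x')-g_j(x)|\le\eta$, we have $|\nu^T\Delta|\le\eta+M\varepsilon|\Delta|$. Then~\eqref{mono} yields
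\begin{equation}\label{delta}
|\Delta|\le M\varepsilon|\tau|/\gamma+\sqrt{\eta|\tau|/\gamma}.
\end{equation}

We choose $\varrho$, with polynomially bounded inverse, small enough for the following steps. Every constraint active at $x'$ contributes a row to $A(x)$. By (R2), there is a vector $e$ with $|e|\le\kappa$ and $e^T\nabla g_j(x)=1$ that is orthogonal to the other rows of $A(x)$. It satisfies $e^T\nu\ge1/2$. The multiplier equations give
\[
e^T\nabla f_c(x)=\lambda_j,\qquad|e^T\nabla f_{c'}(x')-\lambda'_j|\le M|\Delta| .
\]
Subtracting, we obtain $|\tau|\le2\eta+M'|\Delta|$. When $MM'\varepsilon/\gamma\le1/2$, this and~\eqref{delta} show that $|\tau|/\eta$ is polynomially bounded.

Thus the critical set meets each line of direction $\nu$ in the cube in a set of length at most $M\eta$. The projection of the cube along $\nu$ has volume at most $\sqrt n\varrho^{n-1}$. The critical fraction of the cube is therefore at most $\sqrt nM\eta/\varrho$. Choose $\eta$ so that the sum of these bounds over $j$ is at most $\delta/2$.
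\end{proof}

Fix $c$ as in Lemma~\ref{lem:margin}. For $\Lambda>0$, define the augmented Lagrangian
\begin{align*}
\Phi_\Lambda&=f_c-f_c(x^*)+\sum_j\psi_j(g_j)+\sum_\ell(\Lambda h_\ell^2-\mu_\ell h_\ell),\\
\psi_j(t)&=\min_{u\ge0}\{\lambda_j(u-t)+\Lambda(u-t)^2\}=\begin{cases}\Lambda t^2-\lambda_jt,&t\le\lambda_j/(2\Lambda),\\-\lambda_j^2/(4\Lambda),&t>\lambda_j/(2\Lambda).\end{cases}
\end{align*}
It vanishes at $x^*$ and is nondecreasing in $\Lambda$.

\begin{lemma}\label{lem:aug}
For a polynomially bounded $\Lambda\ge1$, we have $\Phi_\Lambda\ge\gamma|x-x^*|^2/4$ on $[-1,2]^n$.
\end{lemma}
\begin{proof}
Let $\mathcal L=f_c-f_c(x^*)-\lambda^Tg-\mu^Th$, and let $A$ be the Jacobian of the active constraints at $x^*$. Each vector in $\ker A$ is tangent to a feasible curve on which the active constraints vanish. Hence~\eqref{growth} gives $\nabla^2\mathcal L(x^*)\succeq2\gamma I$ on $\ker A$. By (R2), $\nabla^2\mathcal L(x^*)+2\Lambda_0A^TA\succeq\gamma I$ for a polynomially bounded $\Lambda_0\ge1$.

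By Lemma~\ref{lem:margin}, within distance $\eta/(M\Lambda_0)$ of $x^*$ the function $\Phi_{\Lambda_0}$ equals $\mathcal L$ plus $\Lambda_0$ times the sum of the squared active constraints. Taylor's theorem proves the assertion on a ball of radius $\varrho$, with $1/\varrho$ polynomially bounded. By monotonicity, it holds on this ball for every $\Lambda\ge\Lambda_0$.

Projecting first onto $[0,1]^n$ and then using (R1) gives $\dist(x,\CX)\le M\rho(x)$ on $[-1,2]^n$. Consequently $f_c-f_c(x^*)\ge\gamma|x-x^*|^2-M'\rho$ there, and
\[
\Phi_\Lambda\ge\gamma|x-x^*|^2-M'\rho+\frac\Lambda2\rho^2-\frac{|\lambda|^2+|\mu|^2}{2\Lambda}\ge\gamma|x-x^*|^2-\frac M\Lambda ,
\]
where $M$ does not depend on $\Lambda$. Taking $\Lambda\ge2M/(\gamma\varrho^2)$ proves the assertion outside the ball.
\end{proof}

\subsection{The upper bounds}
\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and constants $C_d$ with the following property. Consider a $\kappa$-regular instance of size $N$ and degree $d$. Let $0<\sigma,\delta\le1$, and let $c$ be uniform on $[-\sigma,\sigma]^n$. With probability at least $1-\delta$, the problem $\mathrm{POP}(0,c)$ has a unique minimizer $x^*$ and
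\[
f_c-f_c(x^*)\in\QQ^{\rm sp}_{2r}(\CX)+\JJ^{\rm sp}_{2r}\qquad\text{for all }r\ge C_d\bigl(N\kappa/(\sigma\delta)\bigr)^C .
\]
At these orders, every optimal sparse pseudo-moment sequence has first moments $x^*$.
\end{theorem}
\begin{proof}
Take $c$ and $\Lambda$ as in Lemmas~\ref{lem:margin} and~\ref{lem:aug}. We have $\psi_j(t)=-t\,s_j(t)^2$, where $s_j\ge0$ and $s_j^2$ equals $\lambda_j-\Lambda t$ for $t\le\lambda_j/(2\Lambda)$ and $\lambda_j^2/(4\Lambda t)$ otherwise. The function $s_j^2$ is $\Lambda$-Lipschitz, so $s_j$ is H\"older continuous with exponent $1/2$ and constant $\sqrt\Lambda$.

Put $t_j=g_j(x^*)$. If $t_j\ge\eta$, then $s_j$ vanishes within distance $\eta$ of $t_j$. Otherwise $t_j=0$ and $\lambda_j\ge\eta$, so the first three derivatives of $s_j$ are polynomially bounded within distance $\eta/(2\Lambda)$ of $t_j$. In both cases Lemma~\ref{lem:approx} applies on an interval containing $g_j([-1,2]^n)$. For any prescribed polynomially bounded $M$, it gives a polynomial $p_j$ of polynomially bounded degree with $|p_j(t)-s_j(t)|\le(t-t_j)^2/M$.

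For $M$ large enough, the polynomial
\[
F=f_c-f_c(x^*)-\sum_jg_j\,p_j(g_j)^2+\sum_\ell(\Lambda h_\ell-\mu_\ell)h_\ell
\]
differs from $\Phi_\Lambda$ by at most $\gamma|x-x^*|^2/8$ on $[-1,2]^n$. It therefore satisfies the hypotheses of Theorem~\ref{thm:glue} with a polynomially bounded $K$. It follows that
\[
f_c-f_c(x^*)-|x-x^*|^2/(4K)\in\QQ^{\rm sp}_{2r}(\CX)+\JJ^{\rm sp}_{2r}
\]
at a polynomially bounded order. This proves the membership. An optimal pseudo-moment functional must vanish on each $(x_i-x_i^*)^2$, and hence on each $x_i-x_i^*$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{corollary}\label{cor:box}
Fix $d$ and $w$. For every instance on $[0,1]^n$ and $c$ uniform on $[-\sigma,\sigma]^n$, a sparse relaxation of size polynomial in $N/(\sigma\delta)$ gives the exact minimum and the minimizer of $f_c$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
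Take $\kappa=16$. There are at most $m(w+1)$ blocks, each of size at most $\binom{w+r}{w}$.
\end{proof}

\begin{corollary}\label{cor:chosen}
For every feasible instance of size $N$ and degree $d$, and every $0<\sigma\le1$, there are $b,c$ with entries in $[-\sigma,\sigma]$ such that $\mathrm{POP}(b,c)$ is feasible and its sparse relaxation is exact at an order at most $C_d(N/\sigma)^C$, with $C$ absolute.
\end{corollary}
\begin{proof}
Give each constraint other than the box generators its own variable $u_j\in[-2,2]$. Replace $g_j$ by $g_j+u_j$ and $h_\ell$ by $h_\ell+u_{m_g+\ell}$. Place each new constraint in a new leaf clique, formed by its old clique and its new variable. Add $\Lambda|u|^2$ to the objective, where $\Lambda=2N/\sigma^2$.

After rescaling and normalization, this system is $\kappa$-regular with $\kappa\le C_dN^C$. Indeed, a violated constraint can be repaired by changing its own variable, which gives (R1). If a constraint is nearly active, its variable lies in $[-3/2,3/2]$ and so occurs in exactly one row of $A$. This triangular structure gives (R2).

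Theorem~\ref{thm:upper} with $\delta=1/2$ now provides a linear perturbation, with entries at most $\sigma$ in the original units, and an exact certificate at a minimizer $(x^*,u^*)$. Comparison with a point of $\CX\times\{0\}$ gives $\Lambda|u^*|^2\le2N$, so $|u^*|\le\sigma$. Substituting $u=u^*$ in the certificate proves the claim with $b=u^*$.
\end{proof}

\section{Superpolynomial orders under linear constraints}\label{sec:lower}
The construction repeats one cycle. A random knapsack with cheap items at all scales down to $t$ leaves a residual of about $t$. A polyhedral cone with $O(R)$ rays turns this residual into a very fine convex polygon. Subtracting a parabola creates neighbouring local minima, which serve as knapsack items of size about $t/R^2$. Only polylogarithmically many new items are needed. Each cycle thus gains a power of $R$ in precision at a polylogarithmic cost in size.

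Throughout, $R$ is an integer tending to infinity and $L=\log R$. A quantity is \emph{moderate} if it is at most a fixed power of $L$. The recursion has fixed depth. Constants in $O(\cdot)$ may depend on this depth, but not on the parameters $\theta,\vartheta,\eta$ below. A \emph{noise variable} is uniform on an interval of length two centred within $R^{-5}$ of zero, and distinct noise variables are independent. All estimates are uniform in the errors of size $R^{-5}$ permitted in the definitions. Coefficients are normalized only at the end.

\subsection{Cone terms, switches and banks}
Let $\mu\le1/L$, with $1/\mu$ moderate. A \emph{cone term} of aperture $\mu$ is a positively homogeneous function $\Psi(\xi,y)$ on $\R^2$ that is linear between consecutive rays of the family
\begin{equation}\label{rays}
(\pm1,0),\qquad(\mu p/R,\pm1)\quad(p=-R,\ldots,R),
\end{equation}
and whose values at these vectors are within $R^{-5}$ of $1$ and of $1+\mu p^2/(2R^2)$, respectively. Between the rays with indices $p$ and $p+1$, we have $\partial_\xi\Psi=(p+\frac12)/R+O(R^{-3})$. Direct calculation gives the following.
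\begin{itemize}
\item[(C1)] $\Psi$ is convex. Each partial derivative has the sign of its argument and absolute value at most $2$. Moreover $|\partial_y\Psi|\ge0.9$ where $y\ne0$, and $|\partial_\xi\Psi|\ge0.9$ where $|\xi|>0.95\mu|y|$.
\item[(C2)] For $y\ne0$, the kinks of $\Psi(\cdot,y)$ are the points $\mu|y|p/R$. Their slope jumps lie in $[1/(3R),2/R]$ and equal $(1+o(1))/R$ for $|p|<R$.
\end{itemize}

A \emph{switch} is a variable $x\in[0,1]$ with a random continuous cost $F(x)$ and a \emph{gain} $\phi\in(0,1/4]$. It is \emph{rigid} if $F(x)\ge F(x^0)+3\phi|x-x^0|$ for some $x^0$ and all $x$. It is \emph{two-valued} if there are $x^0<x^1$ with
\begin{equation}\label{two}
F(x)\ge\min_{e\in\{0,1\}}\bigl(F(x^e)+3\phi|x-x^e|\bigr)\qquad(x\in[0,1]).
\end{equation}
Its \emph{step} is then $s=\phi(x^1-x^0)$, and its \emph{price} is $\pi=(F(x^1)-F(x^0))/s$.

The simplest switch is a \emph{bit}, with $F(x)=10x(1-x)+cx$ for a noise variable $c$. If $|c|\le3\phi$, which has probability $\pp=3\phi$, it is two-valued with step $\phi$ and price $c/\phi$. Otherwise it is rigid.

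A \emph{bank} consists of independent switches, a constant $\beta^0$, and a noise variable $\beta$. Its cost is $\sum_kF_k(x_k)$, and its output is $\beta^0+\beta+\sum_k\phi_kx_k$. A \emph{load} is a $2$-Lipschitz function of the output that is nonincreasing on $(-\infty,-1]$ and nondecreasing on $[1,\infty)$. When cost plus load is minimized, each rigid or two-valued switch may be restricted to its one or two values. This leads to a discrete model.

\begin{definition}
An \emph{ideal bank} has a random finite list of steps $s_k>0$, prices $\pi_k$, a random offset $y^0$, and a noise variable $\beta$ independent of these. A \emph{state} is a choice of $\epsilon_k\in\{0,1\}$, called off and on. It has cost $\sum_k\pi_ks_k\epsilon_k$ and output $y^0+\beta+\sum_ks_k\epsilon_k$. The ideal bank has \emph{scale} $t$ and \emph{quality} $(Q,\alpha)$, where $Q\ge1$ and $0<\alpha\le1$, if the following hold.
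\begin{itemize}
\item[(B1)] Given the offset and the steps, the prices are independent and uniform on $[-3,3]$.
\item[(B2)] $\E\sum_k\min\{1,\vartheta t/s_k\}\le Q\vartheta^\alpha$ for $0<\vartheta\le1$.
\item[(B3)] With probability at least $1-1/R$ it is \emph{flexible}. This means that, from any state optimal for any load, the output can be moved in either prescribed direction by some $s\in(0,t]$, while the cost increases by at most $s/2$.
\end{itemize}
A bank \emph{realizes} an ideal bank with error $\eta$ if, outside an event of probability $\eta$, all its switches are rigid or two-valued and restricting them gives that ideal bank, up to an additive constant in the cost.
\end{definition}

\subsection{Towers}
A tower is a switch made from banks. Fix an integer $j\ge1$, a number $a_1\in[R^{-3},R^{-1}]$, and $\theta\le1/L$ with $1/\theta$ moderate. Put
\begin{equation}\label{par}
\mu=\theta^2,\qquad l_1=\frac{a_1}L,\qquad a_{i+1}=\frac{La_i}R,\qquad l_{i+1}=\frac{\theta^4l_i}R,\qquad t_i=a_il_i .
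\end{equation}
Let $G$ be convex, piecewise linear, and uniformly within $o(1)$ of $x^2/2+4(x-\frac12)^2$ on $[0,1]$. We require its kinks to be at least $l_1$ apart, with slope jumps in $[l_1,20l_1]$. Level $i\in[j]$ has a cone term $\Psi_i$ of aperture $\mu$ and two banks with outputs $u_i$ and $y_i$. All banks are independent. The cost of the tower is
\begin{equation}\label{tower}
F(x)=cx-\frac{x^2}2+G(x)+\min\Bigl\{\text{total cost of the banks}+\sum_{i=1}^j\Psi_i(u_i+a_ix,\,y_i)\Bigr\},
\end{equation}
where $c$ is a further noise variable and the minimum is over the variables of the banks. By (C1), each output enters~\eqref{tower} through a load.

In this subsection the banks of level $i$ are ideal, with scale $t_i$ and quality $(Q,\alpha)$. We assume that $Q$ is moderate, that $\alpha$ is fixed, and that $Q\theta^\alpha=o(1)$.

For a joint state $\epsilon$ of the banks, let $F_\epsilon$ be~\eqref{tower} without the minimization. It is a convex piecewise linear function minus $x^2/2$. Its kinks have \emph{level} $i$ if they come from $\Psi_i$, and level $0$ if they come from $G$. The cone terms are $o(1)$-Lipschitz in $x$, so the minimizers of $F_\epsilon$ lie in $[1/4,3/4]$. By strict concavity between kinks, they are kinks. Almost surely no state has $y_i=0$.

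Let $(\epsilon,x^*)$ be the joint optimum. Let $\Delta_i$ be its gap to the best solution whose state differs at some level at most $i$. Call the optimum \emph{typical} if, for every $i\in[j]$,
\begin{equation}\label{typ}
\theta^2t_i\le|y_i|\le t_i,\qquad|u_i+a_ix^*|\le0.95\mu|y_i|,\qquad\dist(x^*,\text{kinks of level }i-1)\ge\mu l_i .
\end{equation}

\begin{lemma}\label{lem:typ}
For $0<\vartheta\le1$, each of the events $\Delta_i\le\vartheta t_i$ and $|y_i|\le\vartheta^2t_i$ has probability $O(Q\vartheta^\alpha)$. If the banks are flexible, then $|y_i|\le t_i$. The optimum is typical with probability $1-O(Q\theta^\alpha)$.
\end{lemma}
\begin{proof}
Fix everything except one price $\pi_k$. The best values with $\epsilon_k=1$ and with $\epsilon_k=0$ differ by $\pi_ks_k$ plus a constant. By (B1), they are within $\vartheta t_i$ of each other with probability at most $\min\{1,\vartheta t_i/s_k\}$. Summing over the banks of levels at most $i$ and using (B2) gives the bound for $\Delta_i$.

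Next fix everything except the variable $\beta$ of a bank of level $i$. Split its range into equal intervals of length between $\vartheta t_i/8$ and $\vartheta t_i/4$. On one interval the value of any solution varies by at most $\vartheta t_i/2$. If $\Delta_i>\vartheta t_i$ somewhere on the interval, then the optimal states of levels at most $i$ are constant on it. The output of the bank is then $\beta$ plus a constant.

For the output $y_i$, at most a fraction $16\vartheta$ of such an interval has $|y_i|\le\vartheta^2t_i$. This proves the second probability bound.

For the output $u_i$, take $\vartheta=\theta$. The point $\bar x_i=-u_i/a_i$ sweeps an interval of length between $\theta l_i/8$ and $\theta l_i/4$, while the kinks of level $i-1$ stay fixed. By (C2) and~\eqref{par}, those kinks are at least $l_i$ apart if $i=1$ or $|y_{i-1}|\ge\theta^2t_{i-1}$. In that case $\bar x_i$ is within $2\mu l_i$ of one of them on a fraction at most $32\theta$ of the interval.

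Hence, with probability $1-O(Q\theta^\alpha)$, all banks are flexible, every $|y_i|$ is at least $\theta^2t_i$, and every $\bar x_i$ is at least $2\mu l_i$ from the kinks of level $i-1$. We show that the optimum is then typical. If $|y_i|>t_i$, flexibility moves $y_i$ towards zero by some $s$ at cost at most $s/2$. This saves at least $0.9s$ by (C1), a contradiction.

We prove the remaining conditions by induction on $i$. Let $\Phi$ be $F_\epsilon$ with the term $\Psi_i$ removed, and consider the interval $[x^*-l_i,x^*+l_i]$. By induction it contains no kink of level below $i-1$, since $\mu l_{i-1}>l_i$. It contains at most three kinks of level $i-1$, each with jump $O(a_i/L)$. The levels above $i$ are $o(a_i)$-Lipschitz, and $l_i=o(a_i)$. Thus the slope of $\Phi$ varies by $o(a_i)$ on this interval.

Suppose that $u_i+a_ix^*>0.95\mu|y_i|$. Optimality of $x^*$ and (C1) give $\Phi'(x^*-)\le-0.9a_i$. Use flexibility to lower $u_i$ by some $s\le t_i$, and raise $x^*$ by $s/a_i\le l_i$. The term $\Psi_i$ is unchanged, $\Phi$ falls by at least $0.8s$, and the cost of the bank rises by at most $s/2$. This is a contradiction, and the opposite sign is symmetric. So the second condition in~\eqref{typ} holds. It gives $|x^*-\bar x_i|\le\mu l_i$, which implies the third.
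\end{proof}

We give the tower the gain $\phi$, the nominal step $\bar s$, and the parameter $\pp$ defined by
\begin{equation}\label{gain}
\phi=\frac{l_{j+1}}L,\qquad\bar s=\frac{\phi\mu l_j}R=\frac{\theta^{8j-2}a_1^2}{L^3R^{2j}},\qquad\pp=\frac{6\phi R}{a_j}.
\end{equation}
The essential points are that $\bar s\le t_j/R^2$ and that $1/\pp$ is moderate.

\begin{lemma}\label{lem:switch}
There are disjoint events $\Two$ and $\Bad$ outside which the tower is rigid. On $\Two$ it is two-valued with step $s\le\bar s$. Given $\Two$, $x^0$ and $s$, its price is uniform on $[-3,3]$. Moreover, for $0<\vartheta\le1$,
\[
\Pr(\Two)=(1+o(1))\pp,\qquad\Pr(\Bad)=O(\pp Q\theta^\alpha),\qquad\Pr(\Two,\ s\le\vartheta^2\bar s)=O(\pp Q\vartheta^\alpha).
\]
\end{lemma}
\begin{proof}
Write $a=a_j$ and $t=t_j$, and note that $a/l_j$ is moderate. Condition on the banks. Split the range of $c$ into equal cells of length $\varrho\in[aR^{-1/2},2aR^{-1/2}]$. Call a cell \emph{locked} if it contains a point $c^0$ at which the optimum $(\epsilon,x^*)$ satisfies
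\[
\Delta_j\ge tR^{-1/4},\qquad|y_j|\le t,\qquad F(x)-F(x^*)\ge R^{-1/4}(x-x^*)^2\quad\text{for all }x .
\]
By Lemmas~\ref{lem:growth} and~\ref{lem:typ}, the cell containing $c$ is locked except with probability $O(QR^{-\alpha/4})$. This is $o(\pp Q\theta^\alpha)$.

\emph{Locked cells.} At $c^0$, every other state $\epsilon'$ satisfies
\[
F_{\epsilon'}(x)-F_\epsilon(x^*)\ge R^{-1/4}\max\{t,(x-x^*)^2\}\ge R^{-1/4}\sqrt t\,|x-x^*| .
\]
Since $\varrho+3\phi=o(R^{-1/4}\sqrt t)$, the state $\epsilon$ is optimal throughout the cell, and $F_{\epsilon'}(x)\ge F_\epsilon(x^*)+3\phi|x-x^*|$ there. By the triangle inequality, it suffices to verify rigidity or~\eqref{two} for $F_\epsilon$.

Call a value of $c$ a \emph{breakpoint} if $F_\epsilon$ has several minimizers. If no breakpoint is within $3\phi$ of $c$, then one point minimizes both $F_\epsilon+3\phi x$ and $F_\epsilon-3\phi x$, so the tower is rigid. We count the breakpoints within $2\varrho$ of $c^0$; note that $3\phi\le\varrho$. In this range all minimizers are within $2\varrho R^{1/4}=O(aR^{-1/4})$ of $x^*$.

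If $x<x'$ are two such minimizers, their one-sided optimality conditions show that the kinks strictly between them have total jump at most $4\varrho+(x'-x)$. Kinks of level below $j$ have jump at least $a/(3L)$, so at most two of them occur as minimizers. Kinks of level $j$ have spacing
\[
\lambda=\mu|y_j|/(aR)=o(a/R).
\]
If two minimizers of level $j$ are $k$ spacings apart, then $(k-1)a/(3R)\le4\varrho+k\lambda$. Thus $k=O(\varrho R/a)$. The minimizer is monotone in $c$, so there are $O(\varrho R/a)$ breakpoints. The tower is therefore rigid on all but a fraction $O(\pp)$ of any locked cell.

\emph{Good cells.} Call a locked cell \emph{good} if the optimum is typical at one of its points. By Lemma~\ref{lem:typ}, the cell containing $c$ is good with probability $1-O(Q\theta^\alpha)$. By~\eqref{typ}, a typical minimizer is at least $0.05\theta^4l_j$ away from all kinks of lower level and from the two outermost kinks of level $j$. This distance is much larger than $aR^{-1/4}$.

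For a good cell, the minimizers considered above therefore lie well inside a run of inner kinks of level $j$. Along this run, successive chord slopes of $F_\epsilon$ increase by $(1+o(1))a/R-\lambda=(1+o(1))a/R$. The breakpoints have this spacing, and each exchanges two adjacent kinks $x^0$ and $x^1=x^0+\lambda$.

Let $c$ be within $3\phi$ of such a breakpoint $\hat c$. Then $x^0$ minimizes $F_\epsilon+3\phi x$ and $x^1$ minimizes $F_\epsilon-3\phi x$. This gives~\eqref{two} outside $[x^0,x^1]$. Inside, $F_\epsilon$ exceeds its chord by $(x-x^0)(x^1-x)/2$, and the chord has slope $c-\hat c$. Since $\lambda\ge l_{j+1}=L\phi$, inequality~\eqref{two} holds there too. The step is $\phi\lambda=\bar s|y_j|/t$, and the price is $(c-\hat c)/\phi$.

Let $\Two$ be the event that $c$ lies in an interval $[\hat c-3\phi,\hat c+3\phi]$ wholly contained in a good cell. The price is uniform on each such interval. These intervals fill a fraction $(1+o(1))\pp$ of each good cell, on which $y_j$ is constant. With Lemma~\ref{lem:typ}, this proves the first and third estimates.

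Let $\Bad$ be the remaining event on which the tower is not rigid. It comes from unlocked cells, from a fraction $O(\pp)$ of the locked cells that are not good, and from a fraction $O(\phi/\varrho)=O(\pp R^{-1/2})$ at the ends of good cells. This proves the second estimate.
\end{proof}

\subsection{Banks at every polynomial scale}
\begin{proposition}\label{prop:bank}
For every integer $D\ge1$ there are $\alpha>0$ and a moderate $Q$ with the following property. For every $t\in[R^{-D},R^{-1}]$ and every $\eta$ with $1/\eta$ moderate, some ideal bank of scale $t$ and quality $(Q,\alpha)$ is realized with error $\eta$ by a bank built recursively from bits and towers. The construction uses a moderate number of towers and at most a moderate multiple of $R^5$ bits.
\end{proposition}

The quality does not depend on $\eta$. This is what allows the induction to close.

\begin{proof}
We use induction on $D$.

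\emph{Switches.} We need a switch for each nominal step $\bar s\in[R^{-D},1/4]$. For $\bar s\ge R^{-5}$, use a bit of gain $\bar s$. No towers are therefore needed for $D\le5$.

For $\bar s<R^{-5}$, choose $j\in[D]$ with $\sqrt{\bar s}R^j\in[R^{-5/2},R^{-3/2})$. For any admissible $\theta$, equation~\eqref{gain} then determines $a_1\in[R^{-3},R^{-1}]$. The scales $t_i$ lie in $[R^2\bar s,R^{-1}]$. The induction hypothesis supplies ideal banks at these scales, with some quality $(Q_0,\alpha_0)$. For $D\le5$ put $Q_0=\alpha_0=1$.

By Lemma~\ref{lem:switch}, there is a moderate $Q_1\ge1$, independent of $\theta$, such that a two-valued switch has step at least $\bar s/Q_1$ with conditional probability at least $1/2$. Call such a switch \emph{full}.

\emph{The bank.} Put $\varepsilon=L^{-2}$, $q=10Q_1L^2$ and $T=q^2Q_1L^4$. Choose nominal steps
\[
1/4=\bar s_0>\bar s_1>\cdots>\bar s_H=t
\]
with consecutive ratios in $[q,q^2]$. Then $H\le L$ for large $R$. Class $0$ consists of $R$ bits of gain $1/4$. Class $h\ge1$ consists of $\lceil T/\pp\rceil$ independent switches of nominal step $\bar s_h$, where $\pp$ is their parameter. Set $\beta^0=-R/8$.

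The associated ideal bank is obtained by using ideal banks inside all towers and freezing at zero any switch for which $\Bad$ occurs. Some switch is bad with probability $O(LTQ_0\theta^{\alpha_0})$. Since $T$ does not depend on $\theta$, we can choose $\theta$ to make this less than $\eta/2$. This fixes a moderate number of towers. We then realize their banks with total error less than $\eta/2$. The error and size bounds follow.

Property (B1) follows from independence and Lemma~\ref{lem:switch}. A two-valued switch has $s\ge\sqrt\vartheta\,\bar s$ except with conditional probability $O(Q_0\vartheta^{\alpha_0/4})$. Since $t\le1/R$,
\[
\E\sum_k\min\{1,\vartheta t/s_k\}\le4\vartheta+O\bigl(LT(\vartheta^{1/2}+Q_0\vartheta^{\alpha_0/4})\bigr).
\]
This is (B2), with $\alpha=\alpha_0/4$ and a moderate $Q$ independent of $\eta$.

\emph{Flexibility.} By Chernoff's bound, the following statements and their mirror images under a change of sign hold with probability at least $1-1/R$.
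\begin{itemize}
\item In each class $h\ge1$, at least $q^2Q_1$ full switches have price in $[2h\varepsilon,(2h+1)\varepsilon]$.
\item In class $0$, at least $R(1/2+\varepsilon/10)$ bits have $c\le\varepsilon/4$, and some bit has $0<c\le\varepsilon/4$.
\end{itemize}
Fix a load and an optimal state. We claim that each class $h$ contains a full switch that is off and has price at most $(2h+1)\varepsilon$.

If this failed for $h=0$, all bits of class $0$ with $c\le\varepsilon/4$ would equal one. The output would be at least $\varepsilon R/40-2>2$. Turning off a bit of positive price would then lower the cost without raising the load.

Suppose that the claim holds in class $h-1$ for a switch of step $s$, but fails in class $h$. Then all full switches of class $h$ with price in $[2h\varepsilon,(2h+1)\varepsilon]$ are on. Their steps sum to at least $q^2\bar s_h\ge s$, so some subset has total step in $[s,s+\bar s_h]$. Turn this subset off, and turn on the switch of class $h-1$. Cost plus load changes by at most
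\[
(2h-1)\varepsilon s-2h\varepsilon s+2\bar s_h<0,
\]
because $\bar s_h\le Q_1s/q=\varepsilon s/10$. This contradiction proves the claim.

Since $(2H+1)\varepsilon\le1/2$, the claim for $h=H$ gives the upward move in (B3). The downward move is symmetric. In its base case one also uses that the gains outside class $0$ have a moderate sum, which is $o(\varepsilon R)$.
\end{proof}

\subsection{The quadratic program and its certificates}
Fix $j$. Take a tower with $j$ levels and $a_1=1/R$, which we call the \emph{top tower}. Use the banks of Proposition~\ref{prop:bank} with $D=2j+1$ and $\eta=1/L$, and choose $\theta$ with $Q\theta^\alpha=o(1)$. We now write the whole construction as a sparse quadratic program. Put $M=R^{20}$, and let all entries of $(b,c)$ be independent and uniform on $[-1,1]$.

Each switch is a variable in $[0,1]$. A bit contributes $10x(1-x)$ to the objective. A tower contributes $-x^2/2+v$, with a new variable $v$ and constraints $M(v-T_k(x))\ge0$. Here the $T_k$ are the tangents to $x^2/2+4(x-\frac12)^2$ at the multiples of $2l_1$ in $[0,1]$.

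Consider a cone term with argument $\zeta+(\beta,\beta')$, where $\zeta\in\R^2$ is affine in the switch variables. For each vector $\nu$ in~\eqref{rays}, introduce a variable $z_\nu\ge0$. Add
\[
\sum_\nu\bigl(\Psi(\nu)+3\nu_1+3\nu_2\bigr)z_\nu-3\zeta_1-3\zeta_2
\]
to the objective, using the nominal values $\Psi(\nu)$, and impose $\zeta-\sum_\nu z_\nu\nu\le0$. Each of these two inequalities has the form $\sum_{k=1}^K\chi_k\le0$, where $\chi_k$ is affine in a single variable. We list the variables in the same order in both inequalities, and replace each inequality by a chain
\begin{equation}\label{chain}
M(v_k-v_{k-1}-\chi_k)\ge0\quad(k\in[K]),\qquad-v_K\ge0,\qquad v_0=0 .
\end{equation}
Finally, each $z_\nu\in[0,M]$ and each $v,v_k\in[-M^2,M^2]$ is written as an affine image of a variable in $[0,1]$. The perturbation $c$ acts on these unit variables.

For large $R$, the size of this program is between $R$ and $R^6$. The objective is separable, concave and quadratic. For each $k$, the two chains of a cone term involve five variables, and these sets form a path of cliques. The paths and the pairs $\{x,v\}$ meet only in single switch variables, along the tree of the recursion. Hence running intersection holds with $w\le5$.

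\begin{lemma}\label{lem:qp}
Condition on all perturbations except the objective coefficients of the switch variables and the right-hand sides of the last inequalities in~\eqref{chain}. Minimizing over all variables other than the switches then gives the recursive model~\eqref{tower}, up to a constant. The minimum is attained with all chain inequalities tight and with each cone term using only the two rays adjacent to its argument. Moreover, the feasible set always contains a ball of radius $M^{-4}$, at whose centre all the linear constraints have slack at least one.
\end{lemma}
\begin{proof}
First ignore the upper bounds on the $z_\nu$ and the bounds on $v$ and the $v_k$. Eliminating $v$ gives a function $G$ of the required form. Indeed, its unperturbed kinks have spacing $2l_1\ge R^{-4}$ and jump $18l_1$, and the tangents move by at most $1/M$.

In each chain, use the slacks as variables in place of the $v_k$. The conditioned perturbations change the arguments of the cone terms, the values $\Psi(\nu)$, and the linear coefficients of the switches by at most $R^{-5}$. The definitions allow for these errors. They also give each slack a cost of absolute value $o(1)$.

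By convexity and homogeneity, the minimum cost of the variables $z_\nu$ subject to $\sum_\nu z_\nu\nu=\zeta'$ is $\Psi(\zeta')+3\zeta_1'+3\zeta_2'$. It is attained on two adjacent rays. It increases at rate at least one in each coordinate of $\zeta'$, so all slacks vanish at the optimum. The linear terms cancel up to a constant, leaving the cone term. The resulting values of $z_\nu$, $v$ and $v_k$ are $O(R^6)$, so the ignored bounds hold strictly.

For the ball, set every switch to $1/2$ and every $v$ to $10$. Set $z_\nu=M/2$ for $\nu=(1,0)$ and $\nu=(0,1)$, and $z_\nu=1$ otherwise. Put $v_k=v_{k-1}+\chi_k+1$. All linear constraints have slack at least one and gradient at most $M^4$. Every unit variable is at least $1/M$ away from $0$ and $1$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For every $C>0$, there is a sequence of instances with sizes $N\to\infty$, cliques of size at most five, separable concave quadratic objectives and only linear inequality constraints, together with noise levels $\sigma\ge N^{-80}$, such that the following hold when the entries of $(b,c)$ are independent and uniform on $[-\sigma,\sigma]$.
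\begin{enumerate}
\item The feasible set of $\mathrm{POP}(b,c)$ has nonempty interior and satisfies \textup{(R1)} with $\kappa\le N^{C_0}$.
\item With probability tending to one, the dense preordering relaxation of $\mathrm{POP}(b,c)$ is not exact at any order $r\le N^C$. The same therefore holds for the dense quadratic module and for both sparse hierarchies.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing the objective and the constraints above by $M^4$ gives an instance with $R\le N\le R^6$ and $\sigma=R^{-80}$. We argue before this division and write $X$ for the vector of unit variables. Moving a point of the hypercube towards the centre of the ball in Lemma~\ref{lem:qp} proves the first assertion.

With probability $1-o(1)$, the banks of the top tower agree with their ideal banks and its optimum is typical. Let $X^*$ be the corresponding global minimizer given by Lemma~\ref{lem:qp}. We define a line $X^*+\tau e$ along which the top variable $x$ moves at unit speed and all other switches are fixed.

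By~\eqref{typ}, $x^*$ is not a kink of any level below $j$. Hence exactly one tangent constraint of the top tower is active, and we move $v$ to keep it tight. At each level $i<j$, the argument of $\Psi_i$ lies strictly between two adjacent rays, so both their variables are positive. We move these variables at rates $\pm a_iR/\mu$ and adjust the $v_k$ so that both chains stay tight. All remaining variables, including those of level $j$, are fixed.

Every moving variable lies strictly inside its interval, and $|e|\le M$. Every constraint active at $X^*$ is constant along the line, with one exception. This is the chain inequality $g\ge0$ of level $j$ that contains $a_jx$. Writing primes for derivatives at $\tau=0$, we have
\[
g(X^*)=0,\qquad|g'|=Ma_j,\qquad f_c''=-1 .
\]

Suppose that the dense preordering relaxation of order $r$ is exact. The truncated preordering is closed, so
\[
f_c-f_c(X^*)=P_0+gP,
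\]
where $\deg(gP)\le2r$ and $P_0,P$ lie in the preordering generated by the constraints other than $g$. Those constraints hold on the line for small $|\tau|$. Thus $P_0\ge0$ there. Since $P_0(X^*)=0$, we have $P_0''\ge0$. Differentiating twice gives $2g'P'\le-1$, and so
\begin{equation}\label{large}
|\nabla P(X^*)|\ge1/(2M^2a_j).
\end{equation}

On the feasible polytope, $0\le gP\le f_c-f_c(X^*)\le M^4$. Applying~\eqref{markov} twice gives $\|\nabla^2(gP)\|\le64r^4M^{12}$ there. At $X^*$ this Hessian equals $\nabla g\nabla P^T+\nabla P\nabla g^T$, whose norm is at least $|\nabla g||\nabla P|\ge|\nabla P|$. Comparing with~\eqref{large} and using $a_j=L^{j-1}R^{-j}$, we obtain
\[
r^4\ge\frac{R^{\,j-280}}{128L^{j-1}} .
\]
Choose $j>24C+280$. For large $R$ this forces $r>R^{6C}\ge N^C$.
\end{proof}

\begin{remark}
For almost every $b$, these polytopes have linearly independent active gradients at all points. Theorem~\ref{thm:upper} then shows that the sparse hierarchy is almost surely exact at some finite order. It also shows that, for each fixed constant $C_1$ and sufficiently large $j$, condition (R2) with $\kappa=N^{C_1}$ fails with probability tending to one. Random right-hand sides give linear independence, but not with a polynomial constant.
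\end{remark}

\section{Conclusion}
Under running intersection and a quantitative constraint qualification, a small random linear perturbation makes the sparse moment--SOS hierarchy exact at polynomial order. With bounded cliques, the exact relaxation has polynomial size. Without the qualification, good small perturbations still exist for every feasible instance, but random ones can require a superpolynomial order, already for concave quadratic programs over polytopes.

The lower bound concerns the model~\eqref{pert} at inverse-polynomial noise. In this model the hypercube and the nonconstant coefficients of the constraints are fixed, and some of those coefficients are very small in our examples. We have not treated constant noise or perturbations of all coefficients, and we have not optimized the exponent in Theorem~\ref{thm:upper}.

\end{document}
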